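# Minimax Bias of Translation Equivariant Estimators: From Casewise to Cellwise Contamination of Fuzzy Set-Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract** M-estimators and trimmed means of fuzzy set-valued data are equivariant under translation by fuzzy sets and can resist the replacement of almost half of the sample. The median of fuzzy numbers also resists outliers that affect different observations at different levels and endpoints. We show that no translation equivariant estimator has this stronger robustness, uniformly in the target, in dimension $p\ge2$. Suppose that, at each level and in each direction, all $n$ support values lie within $M$ of that of the target, and all but $k<n$ lie within $\delta\in(0,M]$. The least worst-case error of a translation equivariant estimator, in the $L^1$, $L^2$ or supremum distance between support functions, is then exactly $\delta+k(M-\delta)/n$. It is attained by the Aumann-type mean. For $p\ge3$, the samples that show this can be taken to be convex sets of size $O(M)$, however small $\delta$ is. In contrast, if $k<n/2$ and $\delta$ is known, error bounds independent of $M$ are possible for fuzzy numbers, for planar convex sets, and in any dimension without equivariance. Finally, if all but $k<n/2$ whole observations lie within $r$ of the target, a new weighted mean has error at most $(1+2k/n)r$. For the $L^2$ Hausdorff metric and $p\ge2$, no translation equivariant estimator has a smaller constant.

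**Keywords** Robust location · Cellwise outliers · Maximum bias · Random fuzzy sets · Random sets

**Mathematics Subject Classification (2010)** 62G35 · 52A20 · 03E72

## 1 Introduction

Two robust alternatives to the Aumann-type mean, M-estimators and trimmed means, were extended to $p$-dimensional fuzzy data by Sinova et al. (2021). Both commute with the addition of a fixed fuzzy set to all observations, and both can reach the finite sample breakdown point $\frac1n\lfloor\frac{n+1}2\rfloor$. Both give a single weight to each observation, although an observation may be atypical in just one respect. In the questionnaire analysed in that paper, for instance, several trimmed responses are low on only one of the two items.

Outliers of this kind are called cellwise (Alqallaf et al., 2009; see Hubert et al., 2026, for a review). The natural cells of a fuzzy set are the values of its support function, one for each level and direction. For fuzzy numbers, the 1-norm median of Sinova et al. (2012) is translation equivariant and tolerates a minority of outliers in every cell. For $p>1$, the cellwise median need not be a support function (González-De La Fuente et al., 2023). This rules out one candidate, but it leaves open whether some other estimator could improve on M-estimators and trimmed means in the same way.

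The known obstructions in the multivariate case do not settle the question. They rest on affine equivariance (Alqallaf et al., 2009) or on weaker properties implied by orthogonal equivariance (Raymaekers and Rousseeuw, 2023). Translation equivariance alone is harmless for vectors and functions, as the coordinatewise median shows. Characterizations of operations on convex sets, such as those of Gardner et al. (2013), use other hypotheses, typically continuity and covariance under linear maps.

The aim of this paper is to determine exactly how much robustness translation equivariance allows. Under bounded cellwise contamination, and with the worst case taken over all targets, it allows none beyond that of the Aumann-type mean as soon as $p\ge2$. Nothing else is assumed of the estimator. The same construction gives the optimal bias constant under casewise contamination for the $L^2$ Hausdorff metric. The proofs show that equivariance forces convexity along certain segments, and then arrange these segments suitably. The arrangements are borrowed from the theory of directional convexity: successive splittings (Aumann and Hart, 1986) and the cyclic configuration of Tartar (1993).

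Section 2 fixes the notation. Cellwise contamination is studied in Section 3 and casewise contamination in Section 4. Section 5 illustrates the mechanism with three observations, and Section 6 contains some concluding remarks. All proofs are given in the supplementary material that follows it.

## 2 The fuzzy setting

### 2.1 The space $\mathcal F_c^2(\mathbb R^p)$

A fuzzy set $U$ is given by its levels $U_\alpha$, $\alpha\in(0,1]$. These are nonempty compact convex subsets of $\mathbb R^p$ with $U_\alpha=\bigcap_{\beta<\alpha}U_\beta$. Its support function is $s_U(\alpha,u)=\max_{x\in U_\alpha}\langle u,x\rangle$. A pair $(\alpha,u)\in(0,1]\times\mathbb S^{p-1}$ is called a **cell**. Cells carry the measure $\lambda\otimes\lambda_p$, the product of the uniform probabilities on the two factors.

Let $\mathcal F=\mathcal F_c^2(\mathbb R^p)$ be the class of fuzzy sets with square integrable support function. Nonempty compact convex sets are regarded as fuzzy sets with constant levels, and $\mathbb B$ is the unit ball. Sums and scalar multiples are taken levelwise, so $s_{U+V}=s_U+s_V$. The odd and even parts of $s_U(\alpha,\cdot)$ are denoted by $\operatorname{mid}_U$ and $\operatorname{spr}_U$.

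Write $\rho_1$, $\rho_2$ and $d_\infty$ for the $L^1$, $L^2$ and supremum distances between support functions. The two metrics singled out by Sinova et al. (2021) are given, for $\theta>0$, by
$$D_\theta(U,V)^2=\int\big[(\operatorname{mid}_U-\operatorname{mid}_V)^2+\theta(\operatorname{spr}_U-\operatorname{spr}_V)^2\big]\,d(\lambda\otimes\lambda_p),$$
$$\mathbf d_2(U,V)^2=\int_0^1\sup_{u\in\mathbb S^{p-1}}|s_U(\alpha,u)-s_V(\alpha,u)|^2\,d\alpha .$$
We call $\mathbf d_2$ the $L^2$ Hausdorff metric. Lower bounds will be stated for the **excess of spread**
$$\Delta(U,V)=\int(\operatorname{spr}_U-\operatorname{spr}_V)_+\,d(\lambda\otimes\lambda_p).$$
They carry over to all these metrics, since
$$\Delta\le\rho_1\le\rho_2=D_1\le\mathbf d_2\le d_\infty,\qquad \sqrt\theta\,\Delta\le D_\theta\le\max\{1,\sqrt\theta\}\,d_\infty.\tag{1}$$

### 2.2 Equivariant estimators

**Definition 1** An **estimator** is any map $T:\mathcal F^n\to\mathcal F$. It is **(translation) equivariant** if
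$$T(y_1+U,\dots,y_n+U)=T(y_1,\dots,y_n)+U$$
for all $y\in\mathcal F^n$ and $U\in\mathcal F$.

This is the property stated for M-estimators and trimmed means in Propositions 1 and 3 of Sinova et al. (2021). The sample Aumann-type mean $\bar y=\frac1n\sum y_i$ also has it. We do not require $T$ to be measurable, continuous, permutation invariant or a weighted mean.

## 3 Cellwise contamination of fuzzy set-valued data

Throughout, $1\le k<n$ and $0\le\delta\le M$, with $M>0$.

**Definition 2** The **cellwise neighbourhood** $\mathcal N(L)$ of a target $L\in\mathcal F$ consists of the samples $y\in\mathcal F^n$ such that, at every cell,

- $|s_{y_i}-s_L|\le M$ for all $i$;
- $|s_{y_i}-s_L|\le\delta$ for at least $n-k$ indices $i$, which may depend on the cell.

The **maximum bias** of $T$ for a distance $d$ is
$$\operatorname{Bias}_d(T)=\sup\{d(T(y),L):L\in\mathcal F,\ y\in\mathcal N(L)\}.$$

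Thus $\delta$ measures the regular variability and $M$ the size of the outliers. Averaging in each cell shows that $d_\infty(\bar y,L)\le b$ for $y\in\mathcal N(L)$, where
$$b=\delta+\frac kn(M-\delta).$$

### 3.1 Minimax property of the Aumann-type mean

The main result says that this bound cannot be improved, and that one sample shows it for all equivariant estimators at once.

**Theorem 1** *Let $p\ge2$, $0<\delta\le M<\infty$ and $\varepsilon>0$. There exist $L\in\mathcal F$ and $y\in\mathcal N(L)$ such that every equivariant estimator $T$ satisfies*
$$\Delta(T(y),L)\ge(1-\varepsilon)\,b.$$
*Consequently, for $d\in\{\rho_1,\rho_2,\mathbf d_2,d_\infty\}$,*
$$\min_{T\ \mathrm{equivariant}}\operatorname{Bias}_d(T)=\delta+\frac kn(M-\delta),$$
*and the minimum is attained by the Aumann-type mean.*

*Remark 1* By (1), the minimax value for $D_\theta$ is exactly $\sqrt\theta\,b$ if $\theta\ge1$. If $\theta<1$, it lies between $\sqrt\theta\,b$ and $b$. Letting $M\to\infty$ shows that, for $p\ge2$ and $\delta>0$, one unrestricted outlier per cell gives every equivariant estimator infinite maximum bias.

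Fuzzy data often lie in a bounded referential. For $p\ge3$ the bias persists there, even when the regular variability tends to zero.

**Theorem 2** *Let $p\ge3$ and $\varepsilon>0$. There is $R=R(p,n,k,\varepsilon)$ such that, for all $0<\delta\le M<\infty$, the sets $L,y_1,\dots,y_n$ in Theorem 1 can be taken to be convex sets contained in $RM\,\mathbb B$. The estimator need only be defined on samples of convex sets and be equivariant under translation by convex sets.*

*The same holds for $\delta=0$ if $T$ is also continuous on such samples, from the Hausdorff metric to $\rho_1$.*

The case $\delta=0$ shows that, for $p\ge3$, a continuous equivariant estimator cannot always recover a convex set that agrees exactly with all observations but one in each direction. Theorem 1 also applies to random samples of any size.

**Corollary 1** *Under the assumptions of Theorem 1, there are $L\in\mathcal F$ and a finitely valued random fuzzy set $\mathcal X$ such that, at every cell,*
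$$|s_{\mathcal X}-s_L|\le M,\qquad P(|s_{\mathcal X}-s_L|>\delta)\le k/n,$$
*and with the following property. For every $m$, every equivariant estimator $T_m:\mathcal F^m\to\mathcal F$ and every realization of a random sample from $\mathcal X$,*
$$\Delta(T_m(\mathcal X_1,\dots,\mathcal X_m),L)\ge(1-\varepsilon)b.$$

### 3.2 Sharpness of the assumptions

Equivariance cannot be dropped from these results, and the dimensions in Theorems 1 and 2 cannot be lowered.

**Proposition 1** *Let $k<n/2$, let $\delta>0$ be known, and allow $M=\infty$.*

*(i) If $p=1$, the 1-norm median is equivariant and $\operatorname{Bias}_{d_\infty}\le\delta$.*

*(ii) For every $p$, there is an estimator with $\operatorname{Bias}_{d_\infty}\le2\delta$ that commutes with translation by vectors.*

*(iii) If $p=2$, there is an estimator on samples of convex sets, equivariant under translation by convex sets, such that for all convex sets $L$ and all such samples $y\in\mathcal N(L)$,*
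$$d_\infty(T(y),L)\le14\,\frac{n-k}{n-2k}\,\delta .$$

**Table 1** Least maximum bias in $d_\infty$ for $k<n/2$ and known $\delta>0$.

| Data | Estimators | Least maximum bias |
|---|---|---|
| Fuzzy numbers | equivariant | at most $\delta$ |
| Convex sets, $p=2$ | equivariant | at most $14\delta(n-k)/(n-2k)$ |
| Fuzzy sets, $p\ge2$ | equivariant | exactly $\delta+k(M-\delta)/n$ |
| Convex sets, $p\ge3$ | equivariant | exactly $\delta+k(M-\delta)/n$ |
| Fuzzy sets, any $p$ | unrestricted | at most $2\delta$ |

*Remark 2* The maximum bias is a supremum over targets, and the targets used in the proofs are large compared with $M$. Theorem 1 is therefore not a statement about the breakdown point at one fixed sample. The bounds in Proposition 1 and in Theorem 3(a) below are uniform in the target in the same sense.

## 4 Casewise contamination of fuzzy set-valued data

We now return to the replacement of whole observations. Suppose that all but $k<n/2$ observations lie within an unknown distance $r$ of $L$. A breakdown point above $k/n$ only says that the error is bounded. We look for the least $C$ for which it is at most $Cr$.

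Several constants are available in a general normed space. The geometric median, which is the M-estimator for the loss $|x|$, has $C=2(n-k)/(n-2k)$ (Minsker, 2015). The centre of a smallest ball containing $n-k$ observations has $C=2$ (see Hsu and Sabato, 2016). The mean of $n-k$ observations of minimum diameter has $C=1+2k/(n-k)$, by the triangle inequality. Cambus et al. (2026) study such constants in Euclidean spaces. The following estimator improves on all three in general normed spaces.

**Definition 3** Let $d$ be a metric induced by a norm on differences of support functions, such as $D_\theta$ or $\mathbf d_2$. Let $\sigma_i$ be the least diameter of a subsample of size $n-k$ that contains $y_i$. The **diameter-weighted mean** is
$$T^*(y)=\sum_{i=1}^nw_i\,y_i,\qquad w_i\propto\sigma_i^{-n/(n-k)},\qquad\sum_{i=1}^n w_i=1.$$
If some $\sigma_i$ vanishes, $T^*(y)$ is the value shared by at least $n-k$ observations.

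The weights depend only on ratios of distances. Hence $T^*$ is translation equivariant and, for $D_\theta$ and $\mathbf d_2$, scale equivariant.

**Theorem 3** *Let $1\le k<n/2$.*

*(a) If $d(y_i,L)\le r$ for at least $n-k$ indices, then $d(T^*(y),L)\le(1+2k/n)\,r$.*

*(b) If $p\ge2$ and $d=\mathbf d_2$, no equivariant estimator satisfies (a) with a constant smaller than $1+2k/n$.*

*Remark 3* For $k=\lfloor\frac{n-1}2\rfloor$, the estimator $T^*$ withstands $k$ replacements at every sample, so its breakdown point is at least $\frac1n\lfloor\frac{n+1}2\rfloor$. Its constant remains below 2. Optimality is not claimed for the Hilbertian metrics $D_\theta$, where smaller constants can be achieved (Minsker, 2015; Cambus et al., 2026).

## 5 Illustrative example

The idea behind Theorem 2 can be seen with $p=3$, $n=3$ and $k=1$. Identify a patch of directions with a plane, and draw in it a triangle with vertices $z_1,z_2,z_3$ and very short sides of length $\eta$. Prolong each side from $z_{j+1}$ through $z_j$ to a segment of length 1 that ends at a point $o_j$ (indices modulo 3).

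Let the support function of the $j$th observation rise linearly by $M$ along the $j$th segment, relative to the other two. These prescriptions are compatible, because each observation gains $\eta M$ exactly once around the triangle. At every point of the figure, two of the three observations agree up to $O(\eta M)$.

Let $W$ be the support function of an equivariant estimate minus that of the mean. Lemma 1 below shows that $W$ is convex on each segment, so
$$W(z_j)\le(1-\eta)W(z_{j+1})+\eta W(o_j).$$
On adding the three inequalities, $\eta$ cancels:
$$\sum_jW(z_j)\le\sum_jW(o_j).$$
All three observations nearly agree on the triangle, so an accurate estimate has $W(z_j)\approx0$. An estimate that disregards the outlier at $o_j$ has $W(o_j)\approx-M/3$. The inequality shows that both cannot happen. The proof fills almost the whole sphere with such figures.

## 6 Concluding Remarks

For $p\ge2$, the worst-case advantage of fuzzy M-estimators and trimmed means over the Aumann-type mean does not extend from casewise to cellwise contamination, and no other translation equivariant estimator can restore it. A cellwise robust method must give up translation by arbitrary fuzzy sets, or restrict the shapes of the data. For Cartesian products of fuzzy numbers, for example, medians can still be taken item by item.

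Two questions remain open. For planar fuzzy sets, the size of our sample grows with $M/\delta$, and we do not know whether Theorem 2 holds. The exact cellwise minimax value for $D_\theta$ with $\theta<1$ is also unknown.

## SUPPLEMENTARY MATERIAL: Proofs

### A Consequences of equivariance

"Homogeneous" means positively homogeneous of degree one, and "smooth", for such a function, means smooth off the origin. Let $p\ge2$. We use three elementary facts.

- A continuous even homogeneous function that is locally convex off the origin is a seminorm.
- Adding a large multiple of $|x|$ to a smooth even homogeneous function gives a seminorm, which can be made to exceed any given one.
- A seminorm satisfies $\max_{\mathbb S^{p-1}}g\le C_p\int g\,d\lambda_p$, because $g(x)\ge(\max_{\mathbb S^{p-1}} g)|\langle e,x\rangle|$ for some unit vector $e$.

Divide $(0,1]$ into finitely many intervals, open on the left and closed on the right. Call them *bands*, and number them $0,1,\dots$ from the top down. A *chain* is a sequence of seminorms $g^0\le g^1\le\cdots$, one for each band. We identify it with the fuzzy set whose support function is $g^l$ on band $l$. With a single band, chains are the origin-symmetric convex sets.

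Let $T$ be equivariant, and let $h=(h_1,\dots,h_n)$ be a sample of chains. Define $S^l(h)$ as the average of $\operatorname{spr}_{T(h)}(\alpha,\cdot)$ over band $l$. Then $S(h)$ is a chain, and $S(h+g)=S(h)+g$ for every chain $g$. Put
$$\bar h=\frac1n\sum_i h_i,\qquad f_i=h_i-\bar h,\qquad W=S(h)-\bar h .$$
If $g$ and all $f_i+g$ are chains, then $S(f+g)+\bar h=S(h+g)=S(h)+g$. Therefore
$$W+g=S(f+g)\ \text{ is a chain.}\tag{2}$$

**Lemma 1** *Suppose that all $f_i^l$ are smooth.*

*(a) Let $\gamma\ge0$. If $\partial_v^2f_i^l\ge-\gamma$ for all $i$ on a segment $\{x+tv\}$ that misses the origin, then $W^l(x+tv)+\gamma t^2/2$ is convex in $t$. In particular, $W^l$ is convex on every such segment on which $f^l$ is affine.*

*(b) If $f^l(x)=f^{l+1}(x)$, then $W^l(x)\le W^{l+1}(x)$.*

*(c) If $f^l$ vanishes on a two-dimensional linear subspace, then $W^l\ge0$ on it.*

*Proof* (a) Fix a point $x_0$ of the segment and $\gamma<\gamma'<\gamma''$. The case where $v$ is parallel to $x_0$ is trivial. Otherwise, choose linear coordinates with $x_0=e_1$ and $v=e_2$, and use their Euclidean norm. Let
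$$q(x)=\Big(x_1^2+\gamma'x_2^2+A\sum_{j\ge3}x_j^2\Big)^{1/2}.$$
Its Hessian at $e_1$, restricted to $e_1^\perp$, is $\operatorname{diag}(\gamma',A,\dots,A)$. For large $A$, the Hessian of each $f_i^l+q$ at $e_1$ is therefore positive definite on $e_1^\perp$. The Hessian of a homogeneous function at $x$ annihilates $x$. Hence each $f_i^l+q$ is locally convex on an open double cone $\Omega$ containing $\pm e_1$.

Let $c(x)=\max\{|x|,(1+\kappa)|x_1|\}$. Choose $\kappa>0$ so small that $c(x)=|x|$ near every nonzero point outside $\Omega$. Then $c$ is a norm, and it is linear near $e_1$. For large $A'$, each $f_i^l+q+A'c$ is locally convex both on $\Omega$ and outside it, so it is a seminorm.

Put $g^l=q+A'c$ and $g^j=A_j|x|$ for $j\ne l$. Choose the constants band by band, from the top down, so large that $g$ and all $f_i+g$ are chains. By (2), $W^l+g^l$ is convex. Near $x_0$ we have $\partial_v^2g^l<\gamma''$. So $W^l(x+tv)+\gamma''t^2/2$ is convex near $x_0$, and hence on the whole segment. Let $\gamma''\downarrow\gamma$.

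(b) The function $\max_i(f_i^l-f_i^{l+1})$ is continuous and vanishes at $x$. It is nonnegative because $\sum_if_i=0$. Given $\gamma>0$, choose a smooth even homogeneous majorant $\psi$ of it with $\psi(x)\le\gamma$. Take $g^l=A|\cdot|$, $g^{l+1}=A|\cdot|+\psi$, and multiples of $|\cdot|$ on the other bands. For suitable large constants, (2) applies and gives $W^l(x)\le W^{l+1}(x)+\gamma$.

(c) By (a) and continuity, $W^l$ is convex on the subspace. It is also even and vanishes at the origin. ∎

### B A common frame for the constructions

Fix $\varepsilon\in(0,1/4)$, and let $c_\varepsilon=(1-\varepsilon)^5/(1+\varepsilon)^3$. For $\delta>0$ we shall construct chains $h_1,\dots,h_n,h_L$ such that

- **(P1)** $h\in\mathcal N(h_L)$, and $0\le h_i-h_L\le M$ at every cell;
- **(P2)** the last band has length at least $1-\varepsilon$, and on it $\int(S(h)-h_L)_+\,d\lambda_p\ge c_\varepsilon b$ for every equivariant $T$.

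Let $v_j\in\mathbb R^n$ be the indicator vector of $\{j,\dots,j+k-1\}$, with indices modulo $n$. Let $V=\{tv_j:0\le t\le1,\ j\in\mathbb Z\}$. Let $\Pi$ subtract from a vector the mean of its coordinates. Any $n$ consecutive vectors $\Pi v_j$ sum to zero.

Suppose that on each band we have an even homogeneous map $G=(G_1,\dots,G_n)$ whose values on the sphere are within $\zeta$ of $V$ in the maximum norm. Suppose also that $g$ and all $G_i+g$ are chains. Define the chains
$$h_i=(M-\delta)G_i+\delta|x|+Mg,\qquad h_L=M(g+\zeta|x|).\tag{3}$$
Then $f=(M-\delta)\Pi G$. At each cell there is $a\in V$ with
$$h_i-h_L\in(M-\delta)a_i+\delta+[-2\zeta M,0]\quad\text{for all }i.$$
So (P1) holds whenever $2\zeta M\le\delta$.

We describe an even homogeneous function $E$ by its values $E(\xi)=E(\xi,1)$ on the chart $\xi\in\mathbb R^{p-1}$. Put $\omega(\xi)=(1+|\xi|^2)^{1/2}$. Then $\int E\,d\lambda_p=\int(E/\omega)\,d\mu$, where $\mu$ is the probability with density proportional to $\omega^{-p}$.

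Choose a large cube of $\mu$-measure at least $1-\varepsilon$, and cut it into a grid of small congruent cubes. For $p=2$, a *box* $Q$ is one of these intervals. For $p\ge3$, pair the small cubes into neighbours along the first axis, and call each pair a *box*. Make the grid so fine that $\omega$ and the density of $\mu$ vary by a factor at most $1+\varepsilon$ on each box. Let $\omega_Q=\min_Q\omega$. Summing over the boxes gives, for $a\ge0$,
$$\int_QE_+\,d\xi\ge a\,\omega_Q|Q|\ \text{ for all }Q\quad\Longrightarrow\quad\int E_+\,d\lambda_p\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,a.\tag{4}$$

### C Construction for $p=2$

Choose $\nu\in(0,1)$ such that $\zeta=(n+1)\nu$ satisfies $2\zeta M\le\varepsilon\delta$. Choose $N$ with $(1-\nu)^N\le\varepsilon$. Use bands $0,\dots,N+1$, the last one being $(0,1-\varepsilon]$.

Let $I_m=[0,(1-\nu)^m]$ and $J_m=I_m\setminus I_{m+1}$, with midpoints $x_m$ and $x'_m$. Then
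$$x_m=(1-\nu)x_{m+1}+\nu x'_m.$$
Put $c_0=0$ and $c_{m+1}=c_m-\nu\Pi v_m$. This sequence has period $n$, so $\|c_m\|_\infty\le n\nu$.

Choose smooth maps $F^l:(0,1)\to\mathbb R^n$ with compact support as follows.

- $F^0=0$.
- For $0\le m<N$, the map $F^{m+1}$ is affine on $[x_{m+1},x'_m]$, where it goes from $c_{m+1}$ to $c_{m+1}+v_m$. Moreover, $F^{m+1}(x'_j)=c_{j+1}+v_j$ for $j<m$.
- For $j<N$, the map $F^{N+1}$ equals $c_{j+1}+v_j$ on the concentric subinterval of $J_j$ of relative length $1-\varepsilon$. It equals $c_N$ on the corresponding subinterval of $I_N$.

On each band the prescribed sets are disjoint. We obtain $F^l$ by multiplying the prescribed affine or constant maps by $[0,1]$-valued cutoffs with disjoint supports. If these supports are tight enough, all values lie within $\zeta$ of $V$.

Identify each box $Q$ affinely with $[0,1]$. Set $G^l=\omega_QF^l$ on $Q$, and $G^l=0$ outside the boxes. The values on the sphere are $(\omega_Q/\omega)F^l$, which also lie within $\zeta$ of $V$. Take $g^l=A_l|x|$ with large increasing constants, and define the sample by (3). Then (P1) holds.

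Work in one box. Lemma 1(c) gives $W^0(x_0)\ge0$. For $m<N$,
$$\Pi F^{m+1}(x_m)=c_{m+1}+\nu\Pi v_m=c_m=\Pi F^m(x_m).$$
Parts (b) and (a) of Lemma 1 therefore give
$$W^m(x_m)\le W^{m+1}(x_m)\le(1-\nu)W^{m+1}(x_{m+1})+\nu W^{m+1}(x'_m).$$
Part (b) also gives $W^{m+1}(x'_m)\le W^{N+1}(x'_m)$ and $W^N(x_N)\le W^{N+1}(x_N)$. Iterating,
$$0\le\sum_{m<N}|J_m|\,W^{N+1}(x'_m)+|I_N|\,W^{N+1}(x_N).$$

By part (a), $W^{N+1}$ is convex on each concentric subinterval. Jensen's inequality shows that its integral over their union is nonnegative.

On the last band, $\bar h-h_L\ge(b-\zeta M)\omega_Q\ge(1-\varepsilon)b\,\omega_Q$ on the subintervals of the $J_m$. These fill a fraction at least $(1-\varepsilon)^2$ of $Q$. On the remaining subinterval, $\bar h-h_L\ge0$. Since $S-h_L=W+\bar h-h_L$, implication (4) applies with $a=(1-\varepsilon)^3b$. This proves (P2).

### D Construction for $p\ge3$

Here there is a single band. We allow $\delta=0$ until the last step. The constants $C$, $A$ and $R$ do not depend on $\delta$, $M$ or the parameter $\eta$ introduced below.

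**Step 1. Wedges.** Cut $[-1,1]^2$ by rays from the origin into $2n$ wedges of equal area. Include both horizontal half-axes among the rays, and number the wedges cyclically modulo $2n$. The wedges are convex, and their centroids $q_j$ sum to zero.

The ray through $q_j$ cuts wedge $j$ into two convex polygons, with centroids $q_j^\pm$. Shrink these polygons by the factor $1-\varepsilon$ about their centroids, and call the results $P_j^\pm$. Then $q_j$ is the centroid of $P_j^+\cup P_j^-$. Let $\ell_j$ be the linear function with $\ell_j(q_j^\pm)=1$.

There is a continuous function $\varphi_j$, smooth off the origin, with the following properties.

- $0\le\varphi_j\le1+\varepsilon$, and its support lies in the interior of wedge $j$ together with the origin.
- $\varphi_j=1$ on $P_j^\pm$ and on $[q_j^-,q_j^+]$, and $\varphi_j=\ell_j$ on $[0,q_j]$.
- Near the origin, $\varphi_j$ agrees with a smooth homogeneous function.

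Indeed, take $\varphi_j=\psi\ell_j+(1-\psi)\psi'$ with two $[0,1]$-valued cutoffs. The cutoff $\psi'$ has compact support in the open wedge and equals 1 on the convex hull of $P_j^+\cup P_j^-$. The cutoff $\psi$ is the product of a function of $z/|z|$ and a function of $\ell_j(z)$ that equals 1 on $(-\infty,1]$. It equals 1 on $(0,q_j]$. It is supported in a thin triangle around this segment, with vertex 0, which misses $P_j^\pm$ and on which $\ell_j\le1+\varepsilon$.

Let $F_0=\sum_j\varphi_jv_j$, and let $H$ be the homogeneous map that agrees with $F_0$ near the origin. Note that $H(q_j)=v_j$.

**Step 2. A small polygon at the origin.** Choose $z_j\in\mathbb R^2$ and $c_j\in\Pi\mathbb R^n$, indexed modulo $2n$, with
$$z_j-z_{j+1}=q_j,\qquad c_j-c_{j+1}=\Pi v_j.$$
The $q_j$ are in cyclic angular order, with consecutive angles less than $\pi$. So the $z_j$ are the vertices of a convex polygon.

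The rays $z_{j+1}+[0,\infty)q_j$ prolong its sides in the same rotational sense. They meet only at the vertices. Indeed, the two supporting lines through an exterior point have the polygon on opposite sides.

We claim that there is a smooth homogeneous map $\Phi:\mathbb R^3\to\mathbb R^n$ with $\Phi(z,0)=H(z)$ and
$$\Pi\Phi(\eta z_{j+1}+tq_j,\eta)=\eta c_{j+1}+t\,\Pi v_j\qquad(\eta,t\ge0).\tag{5}$$
On $\mathbb S^2$, these conditions prescribe $\Pi\Phi$ on the equator and on $2n$ arcs of great circles. The curves meet only in pairs and transversally, in the directions $(z_j,1)$ and $(q_j,0)$. The prescribed values agree there, because $c_j=c_{j+1}+\Pi v_j$ and $H(q_j)=v_j$.

Near such a point, use coordinates in which the two curves lie on the axes. Extend their data $a(s)$ and $a'(t)$ by $a(s)+a'(t)-a(0)$. A partition of unity then gives $\Pi\Phi$. The mean of the coordinates of $\Phi$ is prescribed only on the equator, and we extend it smoothly. This proves the claim.

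Let $\chi$ be a cutoff that equals 1 near the origin and is supported in a small disc where $F_0=H$. For $0<\eta\le1$ define the smooth map
$$F_\eta(z)=(1-\chi(z))F_0(z)+\chi(z)\Phi(z,\eta).$$
Since $\Phi$ is Lipschitz, $\|F_\eta-F_0\|_\infty\le C\eta$. Moreover, $F_\eta\to F_0$ in $C^2$ on compact sets that miss the origin.

**Step 3. The sample.** Give each small cube coordinates $(z,w)\in[-1,1]^2\times[-1,1]^{p-3}$. Let $\chi'(w)$ be a $[0,1]$-valued cutoff, supported in the open cube, that equals 1 on a cube $Z$ of relative volume at least $1-\varepsilon$. For $p=3$, omit $w$, $\chi'$ and $Z$.

On both cubes of a box $Q$, put
$$G_\eta=\frac{\omega_Q}{1+\varepsilon}\,\chi'(w)F_\eta(z),$$
and put $G_\eta=0$ outside the boxes. On the sphere, $G_0$ takes values in $V$. So $G_\eta$ lies within $\zeta=C\eta$ of $V$.

For each small cube, the function $n_\eta=(\eta^2+|z|^2)^{1/2}$ is defined on the whole chart, and it is the restriction of a seminorm. Let
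$$g_\eta=A\Big(|x|+\sum_{\text{cubes}}n_\eta\Big).$$
The functions $C|(z,\eta)|\pm\Phi_i(z,\eta)$ are convex on $\mathbb R^3$ for large $C$. Also, $\Phi$ and its gradient are bounded on bounded sets. On each cube, the Hessians in the chart therefore satisfy
$$\nabla^2G_{\eta,i}\ge-C\,\nabla^2n_\eta-C\,\mathrm{Id},$$
uniformly in $\eta\in(0,1]$.

The Hessian of $\omega$ is uniformly positive on the large cube. Hence, for a suitable $A$, every $G_{\eta,i}+g_\eta$ is convex on the chart. Its even homogeneous extension equals $g_\eta$ near the nonzero points of $\{x_p=0\}$, so it is a seminorm. The case $\eta=0$ follows by passing to the limit.

Define $h^\eta$ and $h_L^\eta$ by (3). These sets lie in $RM\,\mathbb B$ and converge to $h^0$ and $h^0_L$ as $\eta\to0$.

**Step 4. The lower bound.** We prove that
$$\liminf_{\eta\downarrow0}\ \inf_T\int(S(h^\eta)-h_L^\eta)_+\,d\lambda_p\ge\frac{(1-\varepsilon)^4}{(1+\varepsilon)^3}\,b.\tag{6}$$
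Take a sequence $\eta\to0$, and equivariant estimators $T_\eta$, along which the integrals tend to the left-hand side. We may assume that this limit is finite. The seminorms $S_\eta=S(h^\eta)$ are then uniformly bounded on the sphere. A subsequence converges locally uniformly to a seminorm $S$, and $W_\eta=S_\eta-\bar h^\eta$ converges to $W=S-\bar h^0$.

Fix a box and $w\in Z$, and omit $w$ from the notation. Lemma 1(a) and the $C^2$ convergence give the following property.

> $(*)$ $W$ is convex on every segment of this slice of the box on which $G_0$ is affine and whose relative interior contains no point with $z=0$.

Consider one of the two cubes. Choose $\tau\in(0,1)$ such that $\chi=1$ near all the segments $[0,\tau q_j]$. For small $\eta$, (5) and Lemma 1(a) show that $W_\eta$ is convex on $\eta z_{j+1}+[0,\tau]q_j$. This segment contains $\eta z_j$, so
$$W_\eta(\eta z_j)\le\Big(1-\frac\eta\tau\Big)W_\eta(\eta z_{j+1})+\frac\eta\tau\,W_\eta(\eta z_{j+1}+\tau q_j).$$
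Sum over $j$, cancel the common terms, divide by $\eta/\tau$ and pass to the limit. This gives
$$2n\,W(0)\le\sum_jW(\tau q_j).$$

By $(*)$, the function $t\mapsto\sum_jW(tq_j)$ is convex on $[0,1]$. Hence $2nW(0)\le\sum_jW(q_j)$. Again by $(*)$, $W$ is convex on $[q_j^-,q_j^+]$ and on $P_j^\pm$. So $W(q_j)$ is at most the average of $W$ over $P_j^+\cup P_j^-$. These $2n$ sets have equal areas. Thus $W(0)$ is at most the average of $W$ over their union $P$.

The points with $z=0$ in the two cubes are joined by a horizontal segment on which $G_0=0$. By $(*)$, the sum of the two values of $W$ is at least twice its value at the midpoint. The line through the midpoint parallel to the second axis lies in a hyperplane of the grid. So $G_\eta$ vanishes on the linear plane that this line spans in $\mathbb R^p$. By Lemma 1(c), $W\ge0$ at the midpoint.

Let $\Gamma\subset Q$ be the union of the two copies of $P\times Z$. Integrating over $w$ gives $\int_\Gamma W\,d\xi\ge0$. We have $|\Gamma|\ge(1-\varepsilon)^3|Q|$, and on $\Gamma$,
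$$\bar h^0-h^0_L=(M-\delta)\frac kn\frac{\omega_Q}{1+\varepsilon}+\delta\omega\ge\frac{b\,\omega_Q}{1+\varepsilon}.$$
Apply (4) to $E=S-h_L^0$ with $a=(1-\varepsilon)^3b/(1+\varepsilon)$. This proves (6).

If $\delta>0$, every sufficiently small $\eta>0$ therefore gives (P1) and (P2).

### E Proofs of Theorems 1 and 2 and Corollary 1

Let $y$ and $L$ be the fuzzy sets given by $h$ and $h_L$. Jensen's inequality on the last band and (P2) give
$$\Delta(T(y),L)\ge(1-\varepsilon)c_\varepsilon b.$$
The factor tends to 1 as $\varepsilon\to0$. Together with (1) and the bound $d_\infty(\bar y,L)\le b$, this proves Theorem 1.

Section D uses only convex sets, and its sample and target lie in $RM\,\mathbb B$. This proves Theorem 2 for $\delta>0$. If $\delta=0$, then $h^0\in\mathcal N(h_L^0)$. For continuous $T$ we have $S(h^\eta)\to S(h^0)$ in $L^1$, so (6) gives (P2) for $h^0$.

For Corollary 1, let $\mathcal X$ be uniformly distributed on the list $y_1,\dots,y_n$. For any indices $i_1,\dots,i_m$, the map $y\mapsto T_m(y_{i_1},\dots,y_{i_m})$ is an equivariant estimator on $\mathcal F^n$. Theorem 1 applies to it. ∎

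### F Proof of Proposition 1

(i) The support function of the 1-norm median is the cellwise median (Sinova et al., 2012). It commutes with the addition of a common function. It lies within $\delta$ of $s_L$ because $n-k>n/2$.

(ii) Let $T(y)$ be any $L'$ with $y\in\mathcal N(L')$, or $\bar y$ if there is none. Make this choice for one sample in each orbit under translation by vectors, and extend it by translation. If $y\in\mathcal N(L)$, then at each cell some observation is within $\delta$ of both $s_L$ and $s_{L'}$.

(iii) Let $h_i$ and $h_L$ now denote the support functions of $y_i$ and $L$, and put $\kappa=2\delta(n-k)/(n-2k)$. Call a continuous homogeneous function $g$ *admissible* if all $h_i+g$ are convex. Let $\mathcal H(y)$ be the set of homogeneous $h$ such that $h+g$ is convex for every admissible $g$.

Members of $\mathcal H(y)$ are convex, since $g=0$ is admissible. The set is closed under bounded suprema, and $\mathcal H(y+U)=\mathcal H(y)+s_U$. Let $T(y)$ be its largest member below $\operatorname{med}_ih_i+(\delta+6\kappa)|x|$, or $\bar y$ if there is none. This estimator is equivariant.

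It suffices to find $h\in\mathcal H(y)$ with $h_L\le h\le h_L+6\kappa|x|$. For then, on the unit circle,
$$h_L\le s_{T(y)}\le h_L+2\delta+6\kappa\le h_L+7\kappa.$$

For $u\in\{\pm e_1,\pm e_2\}$, let $C_u$ be the cone of vectors at angle at most $\pi/3$ from $u$. Its section by the line $\langle x,u\rangle=1$ is an interval $I$ on which $1\le|x|\le2$. On that line, choose a convex function $\phi$ whose second derivative is the greatest lower bound of the measures $h_i''$. Then all $h_i-\phi$ are convex, and so is $\phi+g$ for every admissible $g$.

Put $m=h_L-\phi$. At each point of $I$, at least $n-k$ of the functions $h_i-\phi$ are within $2\delta$ of $m$. Call their indices *good* at that point.

We claim that $m$ exceeds its convex envelope on $I$ by at most $2\kappa$. Suppose not. After subtracting an affine function from $m$ and from all $h_i-\phi$, there are $a_0<t<a_0'$ with $m(a_0)=m(a'_0)=0$ and $m(t)>2\kappa$. Let
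$$r=\Big\lfloor\frac{n-k}{n-2k}\Big\rfloor,\qquad\gamma=\frac{m(t)}r>4\delta.$$
By continuity there are nested intervals $[a_j,a'_j]$, $0\le j\le r$, with $m=j\gamma$ at both ends and $a_r=a'_r=t$.

At least $n-2k$ indices are good at both $a_j$ and $a_j'$. By convexity, their functions are at most $j\gamma+2\delta$ on $[a_j,a'_j]$. So these indices are not good at $a_l$ for any $l>j$. The sets of indices obtained for $j=0,\dots,r-1$ are thus disjoint, and none of their members is good at $t$. Hence $r(n-2k)\le k$. This contradicts the choice of $r$ and proves the claim.

Let $w_u$ be the homogeneous extension to $C_u$ of $\phi$ plus the envelope. Then $h_L-2\kappa|x|\le w_u\le h_L$, and $w_u+g$ is convex on $C_u$ for every admissible $g$. Set
$$h(x)=\max_{u:\,x\in C_u}\big(w_u(x)+6\kappa\langle u,x\rangle\big).$$
At a nonzero boundary point of $C_u$, the term of $u$ is strictly smaller than that of a neighbouring cone, because $3(\sqrt3-1)>2$. So $h+g$ is locally a maximum of convex functions, and $h\in\mathcal H(y)$. Finally, $h_L\le h\le h_L+6\kappa|x|$, because some $u$ has $\langle u,x\rangle\ge|x|/\sqrt2$. ∎

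### G Proof of Theorem 3

(a) Let $J$ consist of $n-k$ indices with $d(y_j,L)\le r$. Every subsample of size $n-k$ meets $J$. If some $\sigma_i$ vanishes, then $T^*(y)=y_j$ for some $j\in J$, and the bound holds.

Otherwise, $\sigma_j\le2r$ for $j\in J$, and $d(y_i,L)\le r+\sigma_i$ for every $i$. Put $a=n/(n-k)$ and $t_i=2r/\sigma_i$. Then
$$d(T^*(y),L)\le r+\sum_{i\notin J}w_i\sigma_i=r+2r\,\frac{\sum_{i\notin J}t_i^{a-1}}{\sum_it_i^a}.$$
The weighted arithmetic–geometric mean inequality gives
$$t^{a-1}=(t^a)^{k/n}\le\frac kn\,t^a+\frac{n-k}n.$$
Sum this over the $k$ indices outside $J$, and use $t_j\ge1$ on $J$:
$$\sum_{i\notin J}t_i^{a-1}\le\frac kn\Big(\sum_{i\notin J}t_i^a+n-k\Big)\le\frac kn\sum_it_i^a .$$

(b) Fix $r>0$. Take the sample of Section B with $M=2r$ and small $\delta>0$, and let $T$ be equivariant. By (P2), there is a unit vector $u$ such that, on the last band,
$$S(h)(u)-h_L(u)\ge c_\varepsilon b\ge2rc_\varepsilon k/n.$$
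Let $J$ consist of $n-k$ indices with $h_j(u)\le h_L(u)+\delta$ on that band.

Let $L'$ be the chain $\max_{j\in J}h_j$, and let $y'_i=y_i+r\mathbb B$. By (P1), $-2r\le h_j-s_{L'}\le0$ at every cell for $j\in J$. Hence $\mathbf d_2(y_j',L')\le r$ for $j\in J$.

On the other hand, $T(y')=T(y)+r\mathbb B$. Averaging over the last band and the directions $\pm u$ gives
$$\mathbf d_2(T(y'),L')\ge(1-\varepsilon)\big(r+2rc_\varepsilon k/n-\delta\big).$$
Let $\varepsilon$ and $\delta$ tend to zero. ∎
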